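# Pure Exploration with Adversarial Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

In pure exploration, a learner samples an unknown environment until it can answer a question about it with error probability at most $\delta$. The optimal number of samples as $\delta\to0$ is known when the available actions are fixed or determined by i.i.d. contexts. We determine it when an adaptive adversary chooses the contexts, for Gaussian linear bandits with arbitrary compact action sets and any question with finitely many answers. Provided that the adversary cannot hide a direction of the parameter, the optimal constant is given by a deterministic allocation game, and one algorithm attains it at every instance. With a unique correct answer, it equals the constant of the worst i.i.d. context distribution, and it is attained without that proviso and without any knowledge of the adversary. With $m$ correct answers, adversarial contexts can cost a factor of $m$, and never more. For finding a good arm among sleeping arms, the adversarial constant is the minimum weight of a hitting set, while the i.i.d. constant is its linear relaxation. Finally, unlike in the i.i.d. case, an optimal sampling rule may have to depend on $\delta$.

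## 1 Introduction

In a pure exploration problem, a learner takes noisy measurements of an unknown parameter $\theta\in\mathbb R^d$ in order to answer a question about it. At step $t$, it is offered a set $S_t\subset\mathbb R^d$ of actions, which we call the *context*. It plays $A_t\in S_t$ and observes $\langle A_t,\theta\rangle$ plus noise. A known map $i^\star$ assigns to each parameter its set of correct answers, such as the best treatment for a target population, the $\epsilon$-optimal policies, or the arms above a threshold. The learner should stop early and err with probability at most $\delta$.

When $S_t$ never changes, the optimal expected stopping time is asymptotically $\log(1/\delta)$ times a constant, the *characteristic time*, which is defined by an optimal allocation problem. Track-and-Stop attains it when the correct answer is unique (Garivier & Kaufmann, 2016). Sticky Track-and-Stop attains it in general by committing to an easiest answer (Degenne & Koolen, 2019). Similar results hold for i.i.d. contexts (Russac et al., 2021; Kato & Ariu, 2021).

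Contexts, however, are often not i.i.d. Traffic is seasonal, populations drift, and the availability of an action may depend on how much it has been used. In regret minimization, adversarial action sets are the standard model (Abbasi-Yadkori et al., 2011). To our knowledge, the characteristic time of pure exploration in this model is unknown. The usual method, which estimates an optimal allocation and converges to it, does not apply because the feasible allocations keep changing. We therefore ask:

> *What is the optimal sample complexity of pure exploration when an adversary chooses the contexts?*

Some restriction is needed, since an adversary who offers only the zero vector prevents all learning. We let the adversary choose the law of each context adaptively from an arbitrary compact convex set $Q$. This includes arbitrary sequences from a closed family of action sets, as well as smoothed adversaries.

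We identify the characteristic time $T^\star(\theta)$ of this model and prove finite-confidence lower and upper bounds that match to first order (Theorem 1). We then compare it with $T^{\rm iid}(\theta)$, the largest characteristic time of an i.i.d. law in $Q$. The two coincide when the correct answer is unique, and one algorithm is then optimal for all $Q$ at once (Theorem 2). With $m$ correct answers, their largest ratio is exactly $m$ (Theorem 3). For good-arm identification, the ratio is the integrality gap of a hitting set problem (Theorem 4). Our general algorithm uses a coverage assumption and the value of $\delta$, and neither can be dropped (Theorem 5).

### 1.1 Related Work

**Fixed and Stochastic Contexts.** For a fixed action set in linear bandits, asymptotically optimal algorithms are due to Jedra & Proutiere (2020), Degenne et al. (2020) and, with several correct answers, Jourdan & Degenne (2022). Instance-dependent results with contexts assume that these are drawn from a fixed distribution (Russac et al., 2021; Kato & Ariu, 2021; Li et al., 2022). The closest work is that of Qin & Russo (2022). Their algorithm has robustness guarantees for arbitrary context sequences, but its exact asymptotic efficiency is established for i.i.d. contexts. Abbasi-Yadkori et al. (2018) study a different problem, in which the rewards are adversarial and the budget is fixed.

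Poiani et al. (2026) analyze Track-and-Stop by adding up the values of its plug-in allocations, without proving that they converge, and by using that incorrect answers have value zero. We use this argument in Lemma 1(iii) and Theorem 2.

**Approachability and Differential Games.** Our game-theoretic tools are classical. The greedy tracking step is that of Blackwell (1956), who also observed that knowing the horizon can help to reach a non-convex target. Vieille (1992) related this question to differential games. Discretizing such games goes back to Fleming (1961), and following a simulated trajectory is the "control with a guide" of Krasovskii & Subbotin (1988). Lemma 3 is a case of the formula of Hopf (1965). Benchmarks with blockwise lookahead appear in network scheduling (Neely, 2010). We prove the forms of these facts that we need.

## 2 Background

The parameter $\theta$ lies in a known set $\mathcal M\subseteq B_R$, where $B_R$ is the Euclidean ball of radius $R\ge1$ in $\mathbb R^d$. The answer set $\mathcal I$ is finite, and $i^\star(\theta)\subseteq\mathcal I$ is nonempty. We write $m=|i^\star(\theta)|$ and $\neg i=\{\lambda\in\mathcal M:i\notin i^\star(\lambda)\}$. We assume that each $\neg i$ is nonempty, as otherwise no sample is needed.

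A context is a nonempty compact subset of $B_1$. Contexts form a compact space under the Hausdorff metric, and $Q$ is a nonempty, convex and weakly compact set of distributions on this space. Round $t$ proceeds as follows.

1. The adversary chooses $q_t\in Q$ as a function of the history $(S_s,A_s,Y_s)_{s<t}$.
2. The learner observes $S_t\sim q_t$, but not $q_t$. It draws $A_t\in S_t$ from a distribution that depends on the history and on $S_t$.
3. The learner observes $Y_t=\langle A_t,\theta\rangle+\eta_t$, where the $\eta_t$ are independent standard Gaussians.

Sleeping arms correspond to subsets of the standard basis $\{e_1,\dots,e_d\}$. A contextual model with feature map $\phi$ corresponds to $S_t=\{\phi(x_t,a)\}_a$.

An algorithm consists of a sampling rule, a stopping time $\tau_\delta$ and a recommendation $\hat\imath$. We let the sampling rule run forever, so that $A_t$ is also defined after stopping. The algorithm is *$\delta$-correct* if $\mathbb P_\theta(\tau_\delta<\infty,\ \hat\imath\notin i^\star(\theta))\le\delta$ for every $\theta\in\mathcal M$ and every adversary. Its sample complexity is
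$$\mathcal T_\delta(\theta)=\sup_{\text{adversaries}}\mathbb E_\theta[\tau_\delta].$$

**Additional Notation.** We set $L=\log(1/\delta)$ and assume $L\ge2$. Constants $C,C_0,C_1,\dots$ may depend on the problem and on $\theta$, but not on $\delta$, time, the adversary or the algorithm. The value of $C$ may change between occurrences. For symmetric matrices, $\langle P,w\rangle=\operatorname{tr}(Pw)$, $\|\cdot\|_F$ is the Frobenius norm, and $\|x\|_w^2=x^\top wx$. The simplex in $\mathbb R^m$ is $\Delta_m$. All selections are taken to be measurable.

**Allocations.** The design matrix is $N_t=\sum_{s\le t}A_sA_s^\top$. For a context $S$, the set $W(S)=\operatorname{conv}\{aa^\top:a\in S\}$ has support function $h(S,P)=\max_{a\in S}a^\top Pa$. For a distribution $q$, let $W(q)$ be the compact convex set with support function
$$h(q,P)=\mathbb E_{S\sim q}\,h(S,P).$$
It describes the matrices $\mathbb E[AA^\top]$ available to a learner when $S\sim q$. Its elements are positive semidefinite with trace at most one. Since $h$ is continuous in $q$ and 1-Lipschitz in $P$, the set $W(q)$ depends continuously on $q$.

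**Evidence.** For $\theta\in B_R$ and $w\succeq0$, define
$$G_{\theta,i}(w)=\inf_{\lambda\in\neg i}\tfrac12\|\theta-\lambda\|_w^2,\qquad G_\theta(w)=\max_{i\in\mathcal I}G_{\theta,i}(w).$$
The characteristic time for i.i.d. contexts with law $q$ is the inverse of $\max_{w\in W(q)}G_\theta(w)$. Its worst case over $Q$ is given by
$$T^{\rm iid}(\theta)^{-1}=\min_{q\in Q}\max_{w\in W(q)}G_\theta(w).$$

**Lemma 1 (Properties of the Evidence).** *Let $\theta,\theta'\in B_R$ and $D=2R^2$.*

*(i) $G_\theta$ is positively homogeneous, nondecreasing for $\preceq$, and $D$-Lipschitz for $\|\cdot\|_F$.*

*(ii) If $w=\sum_kc_ka_ka_k^\top$ with $c_k\ge0$ and $a_k\in B_1$, then $|G_\theta(w)-G_{\theta'}(w)|\le2R\sum_kc_k|\langle a_k,\theta-\theta'\rangle|$. In particular, the difference is at most $2R\operatorname{tr}(w)\|\theta-\theta'\|$.*

*(iii) If $\theta\in\mathcal M$, then $G_\theta(\sum_jw_j)\ge\frac1m\sum_jG_\theta(w_j)$ for all $w_j\succeq0$.*

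**Stopping Rule.** Let $V_t=I+N_t$ and $\xi_t=\sum_{s\le t}\eta_sA_s$. Let $\tilde\theta_t$ be the projection of $V_t^{-1}\sum_{s\le t}Y_sA_s$ onto $B_R$ in the norm $\|\cdot\|_{V_t}$. By Theorem 1 of Abbasi-Yadkori et al. (2011) and $\det V_t\le(1+t)^d$, with probability at least $1-\gamma$,
$$\|\xi_t\|^2_{V_t^{-1}}\le2\log(1/\gamma)+d\log(1+t)\quad\text{for all }t.\tag{1}$$
The error before projection is $V_t^{-1}(\xi_t-\theta)$, so $\|\tilde\theta_t-\theta\|_{V_t}\le R+\|\xi_t\|_{V_t^{-1}}$. Our algorithms stop as soon as
$$G_{\tilde\theta_t}(N_t)>\beta_t:=\tfrac12\Big(R+\sqrt{2L+d\log(1+t)}\Big)^2,\tag{2}$$
and recommend an answer that attains the maximum in $G_{\tilde\theta_t}(N_t)$.

For an integer $T\ge2$, let $\mathcal E_T$ be the event (1) with $\gamma=T^{-3}$. On $\mathcal E_T$,
$$\|\xi_t\|_{V_t^{-1}}+\|\tilde\theta_t-\theta\|_{V_t}\le C\sqrt{\log T}\quad\text{for all }t\le T.\tag{3}$$

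The next lemma says that, whatever the contexts, one can stop essentially when $G_\theta(N_t)$ reaches $L$, and not before.

**Lemma 2 (Evidence and Stopping).** *There is $C_0$ such that the following holds for every adversary and every $T\ge2$.*

*(i) Rule (2) is $\delta$-correct with any sampling rule. On $\mathcal E_T$, if $t\le T$ and $G_\theta(N_t)\ge L+C_0\sqrt{T\log T}$, then $\tau_\delta\le t$.*

*(ii) Every $\delta$-correct algorithm satisfies $\mathbb P_\theta\big(\tau_\delta\le T,\ G_\theta(N_{\tau_\delta})\le L-C_0\sqrt{T\log T}\big)\le1/T$.*

Both lemmas are proved in Appendix D.

## 3 The Characteristic Time for Adversarial Contexts

Consider a deterministic game with $n$ rounds. In each round, a minimizer announces $q\in Q$ and a maximizer replies with $w\in W(q)$. The payoff is the evidence of the sum of the replies. The value functions are
$$U^\theta_0=G_\theta,\qquad U^\theta_k(z)=\min_{q\in Q}\max_{w\in W(q)}U^\theta_{k-1}(z+w).$$
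They are $D$-Lipschitz by induction, so all extrema are attained. We define
$$v_n(\theta)=\frac{U_n^\theta(0)}n,\qquad T^\star(\theta)^{-1}=v(\theta)=\inf_{n\ge1}v_n(\theta).\tag{4}$$
Note that $v_1(\theta)=T^{\rm iid}(\theta)^{-1}$. The infimum is a limit, with an explicit rate.

**Proposition 1 (Value of the Game).** *For all $n$, $0\le v_n(\theta)-v(\theta)\le D\sqrt{2/n}$.*

For the upper bound, we require that the adversary cannot hide a direction forever.

**Assumption 1 (Coverage).** There is $\rho>0$ such that $h(q,uu^\top)\ge\rho$ for all $q\in Q$ and all unit vectors $u$.

By compactness, this only says that no $q\in Q$ confines the contexts to a fixed proper subspace.

Every context $S$ has a barycentric spanner, that is, elements $b_1,\dots,b_d$ such that each $a\in S$ is a combination of them with coefficients in $[-1,1]$ (Awerbuch & Kleinberg, 2008, applied within the span of $S$). To *explore* means to play a uniformly random element of such a spanner of $S_t$.

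**Guided Track-and-Stop.** The algorithm checks (2) after every round and samples in three phases.

1. Explore for $t_0=\lceil L^{2/3}\rceil$ rounds and set $\theta'=\tilde\theta_{t_0}$. Let $n$ be the least integer with $U_n^{\theta'}(0)\ge L+L^{2/3}\log L$, capped at $\lceil L^{3/2}\rceil$.
2. Set $Z=F=0$. For $k=n,\dots,1$, let $P=Z-F$ and do the following.
   - Play $A_t\in\arg\max_{a\in S_t}a^\top Pa$ and add $A_tA_t^\top$ to $F$.
   - Take $q\in\arg\min_Qh(\cdot,P)$ and add to $Z$ a maximizer of $w\mapsto U_{k-1}^{\theta'}(Z+w)$ over $W(q)$.
3. Explore forever.

**Theorem 1 (Optimal Sample Complexity).** *Let $\theta\in\mathcal M$ satisfy $T^\star(\theta)<\infty$.*

*(a) Every $\delta$-correct algorithm satisfies $\mathcal T_\delta(\theta)\ge T^\star(\theta)L-C\sqrt{L\log L}$.*

*(b) Guided Track-and-Stop is $\delta$-correct. Under Assumption 1, it satisfies $\mathcal T_\delta(\theta)\le T^\star(\theta)L+CL^{2/3}\log L$.*

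When $Q=\{q\}$, convexity of $W(q)$ gives $v_n=v_1$ for all $n$, and we recover the usual characteristic time.

**Proof Sketch.** By Lemma 2, it suffices to study the growth of $G_\theta(N_t)$. For (a), the adversary plays the minimizer's strategy and treats the conditional mean of $A_tA_t^\top$ as the maximizer's reply. The design matrix differs from the sum of these replies by a martingale.

For (b), the learner cannot copy the maximizer, because it never sees $q_t$. Instead, it simulates the game against the distribution that is least favorable in the direction $P$ of its current deficit. The true distribution is at least as favorable in that direction, so the true design $F$ stays within $O(\sqrt n)$ of the simulated design $Z$. Replacing $\theta$ by $\theta'$ costs little because the value is Lipschitz in the parameter. No continuity of the optimal strategies is needed. The full proof is in Appendix A.

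## 4 Tracking an Unknown Adversary

We now give a sampling rule that uses neither $Q$ nor $\delta$ and needs no coverage.

**Hindsight Track-and-Stop.** Split time into consecutive blocks, where block $j$ has $j$ rounds. Start from $Z=F=0$, and fix $P=Z-F$ at the beginning of each block.

- Round $t$ is *forced* if some $a\in S_t$ has $\|a\|^2_{V_{t-1}^{-1}}>t^{-2/3}$. In that case, play such an action.
- Otherwise, the round is *free*. Play $A_t\in\arg\max_{a\in S_t}a^\top Pa$ and add $A_tA_t^\top$ to $F$.
- At the last round $t$ of block $j$, add to $Z$ a maximizer $\omega_j$ of $G_{\tilde\theta_t}$ over the Minkowski sum of the sets $W(S_s)$, where $s$ ranges over the free rounds of the block.

The stopping rule is again (2). The algorithm thus computes how it should have spent each block, and then makes up for the difference. Each such computation consists of $|\mathcal I|$ concave maximizations. We compare it with
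$$\mathrm{OPT}_j=\max\Big\{G_\theta(w):w\in\sum_{s\in\text{block }j}W(S_s)\Big\},$$
the evidence that block $j$ offers to a learner who knows $\theta$ and the contexts of the block in advance.

**Theorem 2 (Bound for Hindsight Track-and-Stop).** *The algorithm is $\delta$-correct, and the following holds for each $\theta\in\mathcal M$.*

*(a) Let $T=J(J+1)/2$ with $J\ge2$. On $\mathcal E_T$, whatever the contexts,*
$$G_\theta(N_T)\ge\frac1m\sum_{j\le J}\mathrm{OPT}_j-CT^{3/4}.$$

*(b) For every $Q$ with $T^{\rm iid}(\theta)<\infty$, we have $\mathcal T_\delta(\theta)\le m\,T^{\rm iid}(\theta)L+CL^{3/4}\sqrt{\log L}$.*

For $m=1$, part (b) matches Theorem 1(a) applied to the worst single $q\in Q$. Hence, in single-answer problems such as best-arm identification, adaptive, oblivious and i.i.d. adversaries are equally hard to first order. Moreover, one algorithm is optimal for all $Q$ simultaneously.

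**Proof Sketch.** There are few forced rounds. In a free round, the mean of every available action is well estimated, even if $\theta$ is not. Hence each $\omega_j$ has evidence close to $\mathrm{OPT}_j$, and Lemma 1(iii) adds up these values. Within a block, greedy play advances in direction $P$ at least as far as any allocation chosen in hindsight, so $F$ stays close to $Z$. The full proof is in Appendix B.

## 5 The Price of Multiple Answers

The factor $m$ in Theorem 2 cannot be improved by any algorithm.

**Theorem 3 (Price of Adversarial Contexts).**

*(a) For every problem and every $\theta\in\mathcal M$, $T^{\rm iid}(\theta)\le T^\star(\theta)\le m\,T^{\rm iid}(\theta)$.*

*(b) For every $m$, there are a problem satisfying Assumption 1 and an instance with $m$ correct answers for which $T^\star(\theta)=m\,T^{\rm iid}(\theta)<\infty$.*

*(c) For every $m\ge2$ and $\epsilon\in(0,1/3)$, there are a problem satisfying Assumption 1 and an instance with $m$ correct answers and $T^{\rm iid}(\theta)\le1$ with the following property. For all small $\delta$, every $\delta$-correct algorithm has $\mathbb E_\theta[\tau_\delta]\ge(1-3\epsilon)mL$ against some sequence $(q_t)$ fixed in advance.*

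**Good Arms and Hitting Sets.** In the *good-arm problem* (cf. Degenne & Koolen, 2019; Li & Cheung, 2026), $\mathcal M=B_R$ and answer $i\in[d]$ is correct if $\theta_i>0$. We then call arm $i$ good and give it the cost $c_i=2/\theta_i^2$. An additional answer is correct when no arm is good. Let $\mathcal H$ be a nonempty family of subsets of $[d]$, each identified with the corresponding set of basis vectors. Let $Q$ consist of all distributions on $\mathcal H$, so that the adversary may offer any member of $\mathcal H$ at any time.

**Theorem 4 (Sleeping Good Arms).** *Suppose that every $H\in\mathcal H$ contains a good arm. With $i$ ranging over the good arms,*
$$T^\star(\theta)=\min\Big\{\sum_ic_iy_i:\ \sum_{i\in H}y_i\ge1\ \ \forall H\in\mathcal H,\ \ y_i\in\{0,1\}\Big\},$$
*and $T^{\rm iid}(\theta)$ is the value of the same program with $y_i\ge0$. Computing $T^\star(\theta)$ is NP-hard, also for problems that satisfy Assumption 1.*

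For example, suppose that all $d$ arms are good with unit cost, and that the adversary may withhold any $r<d$ of them. Then $T^{\rm iid}=d/(d-r)$, whereas $T^\star=r+1$. Committing to one answer, which is optimal for i.i.d. contexts, fails here because the adversary can withhold that arm.

**On the Requirements of Theorem 1.** With multiple answers, both coverage and knowledge of $\delta$ are needed in general.

**Theorem 5 (Two Obstructions).**

*(a) There is a problem violating Assumption 1, with two instances satisfying $T^\star(\theta)=T^\star(\theta')=5/4$, on which every $\delta$-correct algorithm has $\mathcal T_\delta(\theta)+\mathcal T_\delta(\theta')\ge(3-o(1))L$ as $\delta\to0$.*

*(b) There are a problem satisfying Assumption 1 and an instance with $T^\star(\theta)\le1.02$ with the following property. Every family of $\delta$-correct algorithms whose sampling rule does not depend on $\delta$ has $\limsup_{\delta\to0}\mathcal T_\delta(\theta)/L\ge1.03$.*

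Part (b) has no analogue for fixed action sets, where the optimal sampling rule of Sticky Track-and-Stop ignores $\delta$.

**The proof idea.** In the good-arm problem, the evidence is a maximum of linear functions. The game is then solved by a fixed weighting of the answers, which gives Theorems 3(b) and 4. In Theorem 5(a), the best hitting set depends on arms that have not been shown yet. In Theorem 5(b), the learner should first give one arm a number of samples proportional to $L$, as protection against a change of contexts. Without knowing $L$, it gives either too many or too few. The proofs are in Appendix C.

## 6 Conclusion

We determined the characteristic time of pure exploration when an adaptive adversary chooses the contexts. Compared with the worst i.i.d. law, the adversary costs nothing when the correct answer is unique, and a factor equal to the number of correct answers in the worst case.

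Some questions remain. With multiple answers, we identified the worst-case price of an oblivious adversary, but not its exact constant at each instance. The lower-order terms in Theorem 1 do not match. Finally, Guided Track-and-Stop solves a dynamic program and is not computationally efficient. In view of Theorem 4, it is natural to ask how well efficient algorithms can approximate $T^\star$.

## A Proofs for the Characteristic Time

We omit $\theta$ from $v$, $v_n$, $U_n$, $T^\star$ and $T^{\rm iid}$ when it is clear. We repeatedly use the following inequality. If $P=Z-F$ and $w,f\succeq0$ have trace at most $j$, then $\|w-f\|_F^2\le2j^2$, and therefore
$$\|(Z+w)-(F+f)\|_F^2\le\|Z-F\|_F^2+2\langle P,w-f\rangle+2j^2.\tag{5}$$

### A.1 Proof of Proposition 1

We show that, for all $n,k\ge1$,
$$v_n-D\sqrt{2/n}\le v_{nk}\le v_n.\tag{6}$$
Split the $nk$-round game into $n$ stages of $k$ rounds.

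For the right inequality, the minimizer follows its optimal $n$-round strategy and repeats each move $q$ for a whole stage. The average reply during the stage lies in $W(q)$ by convexity, and is fed to the $n$-round game. By homogeneity, the payoff is at most $k\cdot nv_n$.

For the left inequality, the maximizer keeps a simulated state $Z$ of the $n$-round game. Let $F$ be the sum of its actual replies divided by $k$. At the start of a stage, it sets $P=Z-F$, takes $q^*\in\arg\min_Qh(\cdot,P)$, and adds to $Z$ an optimal reply $w\in W(q^*)$. During the stage, it answers each $q$ with a maximizer of $\langle P,\cdot\rangle$ over $W(q)$. The average $f$ of these answers satisfies
$$\langle P,f\rangle\ge h(q^*,P)\ge\langle P,w\rangle.$$
By (5), $\|Z-F\|_F^2\le2n$ at the end. The simulated replies are optimal, so $G_\theta(Z)\ge nv_n$. The payoff $kG_\theta(F)$ is thus at least $k(nv_n-D\sqrt{2n})$, which proves (6).

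Using (6) twice gives $v_k\ge v_{nk}\ge v_n-D\sqrt{2/n}$. Taking the infimum over $k$ concludes the proof. ∎

### A.2 Proof of Theorem 1(a)

Let $T=\lfloor T^\star L-C_1\sqrt{L\log L}\rfloor$, with $C_1$ chosen below. We construct an adversary for which $\mathbb E_\theta[\tau_\delta]\ge T-2$. We may assume $T\ge2$.

Set $z_0=0$. In round $t\le T$, the adversary chooses a $q_t$ that attains the minimum in $U_{T-t+1}(z_{t-1})$. Let $w_t$ be the conditional mean of $A_tA_t^\top$ given the history, and put $z_t=z_{t-1}+w_t$. For a fixed sampling rule, $w_t$ is a function of the history, so this defines a valid adversary. Since $\langle P,w_t\rangle\le h(q_t,P)$ for every $P$, we have $w_t\in W(q_t)$. Hence $U_{T-t}(z_t)$ is nonincreasing in $t$, and $G_\theta(z_T)\le Tv_T$.

The entries of $N_t-z_t$ are martingales with bounded increments. By Azuma's inequality, $\|N_T-z_T\|_F\le C\sqrt{T\log T}$ with probability at least $1-1/T$. On this event, Lemma 1(i) and Proposition 1 give, for all $t\le T$,
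$$G_\theta(N_t)\le G_\theta(N_T)\le Tv+C\sqrt{T\log T}\le L-C_0\sqrt{T\log T}.$$
The last step holds for $C_1$ large enough, because $Tv\le L-C_1v\sqrt{L\log L}$ and $T\log T\le CL\log L$. By Lemma 2(ii), $\mathbb P_\theta(\tau_\delta\le T)\le2/T$, and the claim follows. ∎

### A.3 Proof of Theorem 1(b)

Correctness follows from Lemma 2(i). Fix an adversary. Let $t_1=t_0+n$ be the end of phase 2, and note that $t_1\le3L^{3/2}$.

**Exploration.** For a spanner $b_1,\dots,b_d$ of $S$, we have $h(S,uu^\top)\le d\sum_k\langle b_k,u\rangle^2$. By Assumption 1, the conditional mean of $A_tA_t^\top$ in an exploration round therefore dominates $\rho I/d^2$. Applying Azuma's inequality to each entry, $s$ exploration rounds started at a stopping time add to the design a matrix
$$\succeq\frac{\rho s}{2d^2}I,\quad\text{except with probability }Ce^{-s/C}.\tag{7}$$

**Phase 3.** Every element of $W(q)$ is dominated by $I$, so $G_\theta(I)\ge v_1\ge v$. For an integer $s\ge L$, let $T=\lceil4s^{3/2}\rceil\ge t_1+s$. There is $C_2\ge1$ such that
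$$\frac{\rho sv}{2d^2}\ge L+C_0\sqrt{T\log T}\quad\text{for all }s\ge C_2L.$$
For such $s$, (7) and Lemma 2(i) give $\mathbb P(\tau_\delta>t_1+s)\le s^{-3}+Ce^{-s/C}$. Summing over $s$,
$$\mathbb E[\tau_\delta]\le\mathbb E[t_1]+C_2L\,\mathbb P(\tau_\delta>t_1)+C.\tag{8}$$
This proves the theorem for bounded $L$, so we now assume that $L$ is large.

**Phase 1.** By (3) and (7), there is $\epsilon=CL^{-1/3}\sqrt{\log L}$ such that the event $\mathcal A=\{\|\theta'-\theta\|\le\epsilon\}$ has probability at least $1-CL^{-2}$. On $\mathcal A$, Lemma 1(ii) gives
$$U_k^{\theta'}(0)\ge U_k^\theta(0)-2Rk\epsilon\ge k(v-2R\epsilon)\quad\text{for all }k.$$
Hence, on $\mathcal A$, the cap is inactive and
$$n\le\bar n:=\Big\lceil\frac{L+L^{2/3}\log L}{v-2R\epsilon}\Big\rceil\le T^\star L+CL^{2/3}\log L.$$
Using $t_1\le3L^{3/2}$ outside $\mathcal A$, we obtain $\mathbb E[t_1]\le T^\star L+CL^{2/3}\log L$.

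**Phase 2.** In each round, the simulated move $w\in W(q)$ satisfies $U_{k-1}^{\theta'}(Z+w)\ge U_k^{\theta'}(Z)$. On $\mathcal A$, the final $Z$ therefore has $G_{\theta'}(Z)\ge L+L^{2/3}\log L$. Moreover, $P$ and $w$ are determined by the history before the round, and
$$\mathbb E\big[\langle P,A_tA_t^\top\rangle\mid\text{history}\big]=h(q_t,P)\ge h(q,P)\ge\langle P,w\rangle.$$
By (5), the final value of $\|Z-F\|_F^2$ has conditional mean at most $2n$ given phase 1. Markov's inequality yields
$$\mathbb P\big(\mathcal A,\ \|Z-F\|_F>L^{2/3}\big)\le CL^{-1/3}.$$
On $\mathcal A\cap\{\|Z-F\|_F\le L^{2/3}\}$, Lemma 1 gives
$$G_\theta(N_{t_1})\ge G_\theta(F)\ge G_{\theta'}(Z)-2R\bar n\epsilon-DL^{2/3}\ge L+L^{2/3}\log L-CL^{2/3}\sqrt{\log L}.$$
For $T=t_0+\bar n$ and large $L$, this exceeds $L+C_0\sqrt{T\log T}$. By Lemma 2(i), $\mathbb P(\tau_\delta>t_1)\le CL^{-1/3}$. Substituting into (8) concludes the proof. ∎

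## B Proof of Theorem 2

Correctness follows from Lemma 2(i).

**Part (a).** A forced round up to time $T$ multiplies $\det V_t$ by at least $1+T^{-2/3}$, and no round decreases it. Since $\det V_T\le(1+T)^d$, there are at most $2dT^{2/3}\log(1+T)$ forced rounds.

Let $\mathcal W_j$ be the sum of the sets $W(S_s)$ over the free rounds of block $j$, and let $t$ be the last round of that block. For a free round $s$ of the block and any $a\in S_s$, (3) and $V_t\succeq V_{s-1}$ give
$$|\langle a,\tilde\theta_t-\theta\rangle|\le\|a\|_{V_{s-1}^{-1}}\|\tilde\theta_t-\theta\|_{V_t}\le Cs^{-1/3}\sqrt{\log T}.$$
By Lemma 1(ii), $G_{\tilde\theta_t}$ and $G_\theta$ differ on $\mathcal W_j$ by at most
$$\epsilon_j=C\sqrt{\log T}\sum_{s\in\text{block }j}s^{-1/3}.$$
Thus $G_\theta(\omega_j)\ge\max_{\mathcal W_j}G_\theta-2\epsilon_j$. By Lemma 1(i), omitting a forced round lowers the optimum of a block by at most $D$. Summing over blocks,
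$$\sum_{j\le J}G_\theta(\omega_j)\ge\sum_{j\le J}\mathrm{OPT}_j-CT^{2/3}\log T.\tag{9}$$

Let $f_j$ be the increment of $F$ in block $j$. It maximizes $\langle P,\cdot\rangle$ over $\mathcal W_j$, so $\langle P,\omega_j-f_j\rangle\le0$. By (5), at time $T$,
$$\|Z-F\|_F^2\le2\sum_{j\le J}j^2\le CT^{3/2}.$$
Since $N_T\succeq F$, parts (i) and (iii) of Lemma 1 give
$$G_\theta(N_T)\ge G_\theta(Z)-CT^{3/4}\ge\frac1m\sum_{j\le J}G_\theta(\omega_j)-CT^{3/4}.$$
Together with (9), this proves (a).

**Part (b).** Let $\bar q_j\in Q$ be the average of the $q_s$ over block $j$. The Hausdorff distance between $\sum_{s\in\text{block }j}W(S_s)$ and $jW(\bar q_j)$ equals
$$\sup_{\|P\|_F\le1}\Big|\sum_{s\in\text{block }j}\big(h(S_s,P)-h(q_s,P)\big)\Big|.$$
For fixed $P$, the summands are martingale differences bounded by 2, and each is 2-Lipschitz in $P$. Apply Azuma's inequality on a $1/T$-net of the unit ball, which can be chosen with at most $(1+2T)^{d^2}$ points. With probability at least $1-T^{-3}$, the distance is at most $C\sqrt{j\log T}$ for all $j\le J$. In that case, $\mathrm{OPT}_j\ge jv_1-C\sqrt{j\log T}$.

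By (a), with probability at least $1-2T^{-3}$, the event $\mathcal E_T$ holds and
$$G_\theta(N_T)\ge Tv_1/m-CT^{3/4}\sqrt{\log T}.$$
For $C_3$ large enough, the right-hand side is at least $L+C_0\sqrt{T\log T}$ whenever
$$T\ge\bar T:=mT^{\rm iid}L+C_3L^{3/4}\sqrt{\log L}.$$
By Lemma 2(i), $\mathbb P(\tau_\delta>T)\le2T^{-3}$ at every block end $T\ge\bar T$. The first such block end is at most $\bar T+C\sqrt L$. Therefore,
$$\mathbb E[\tau_\delta]\le\bar T+C\sqrt L+\sum_{J\ge1}2(J+1)\big(J(J+1)/2\big)^{-3}\le\bar T+C\sqrt L.\qquad∎$$

## C Proofs for Multiple Answers

**Lemma 3 (Maximum of Linear Functions).** *Suppose that $G_\theta(w)=\max_{i\le m}\langle P_i,w\rangle$ for every finite sum $w$ of elements of $\bigcup_{q\in Q}W(q)$. Then*
$$v(\theta)=\max_{\alpha\in\Delta_m}\min_{q\in Q}h\Big(q,\sum_i\alpha_iP_i\Big).$$

*Proof.* Call the right-hand side $u$, and write $P_\alpha=\sum_i\alpha_iP_i$. The payoff is at least $\langle P_\alpha,\cdot\rangle$. Maximizing this linear function in every round, for the best $\alpha$, gives $v_n\ge u$.

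Conversely, let $\kappa>0$ and $\Phi(z)=\kappa^{-1}\log\sum_ie^{\kappa\langle P_i,z\rangle}$. In state $z$, the minimizer takes $\alpha_i\propto e^{\kappa\langle P_i,z\rangle}$ and announces a $q$ that minimizes $h(q,P_\alpha)$. By Hoeffding's lemma, every reply $w$ satisfies
$$\Phi(z+w)-\Phi(z)=\kappa^{-1}\log\sum_i\alpha_ie^{\kappa\langle P_i,w\rangle}\le\langle P_\alpha,w\rangle+C\kappa\le u+C\kappa.$$
Since $\Phi$ dominates the payoff, $nv_n\le\kappa^{-1}\log m+n(u+C\kappa)$. Take $\kappa=n^{-1/2}$ and let $n\to\infty$. ∎

All design matrices in the examples below are diagonal. In the good-arm problem, a closest alternative to a good arm $i$ is then obtained by setting $\theta_i$ to zero. Hence, if some arm is good,
$$G_\theta(w)=\max_{i\text{ good}}w_{ii}/c_i.\tag{10}$$
When the actions are basis vectors, $n_a(t)$ denotes the number of pulls of $e_a$ up to time $t$.

### C.1 Proof of Theorem 3

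**Part (a).** By definition, $v\le v_1$. If the maximizer answers each $q$ with a maximizer of $G_\theta$ over $W(q)$, each reply has evidence at least $v_1$. By Lemma 1(iii), $v_n\ge v_1/m$ for all $n$.

**Part (b).** Take the good-arm problem with $d=m$, $R=2m$ and $\theta=(\sqrt2,\dots,\sqrt2)$, so that $c_i=1$. For each $x\in\Delta_m$ with $\min_ix_i\ge m^{-2}$, let $S_x=\{\sqrt{x_i}\,e_i:i\in[m]\}$. Let $Q$ consist of all distributions on these contexts. Assumption 1 holds, and by (10),
$$v_1=\min_q\max_i\mathbb E_q[x_i]=1/m.$$
By Lemma 3, $v=\max_\alpha\min_x\max_i\alpha_ix_i$.

Fix $\alpha$ and consider the nonempty intervals $[m^{-2},(m^2\alpha_i)^{-1}]$, with $1/0=\infty$. Their left endpoints sum to at most one. Their right endpoints sum to at least one, since $\sum_i1/\alpha_i\ge m^2$. Some $x\in\Delta_m$ therefore has each $x_i$ in the $i$-th interval, and then $\max_i\alpha_ix_i\le m^{-2}$. Thus $v\le v_1/m$, and (a) gives equality.

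**Part (c).** Fix an integer $r\ge4m/\epsilon^2$. A *label* is a pair $x=(i,k)\in[m]\times[r]$, and $i$ is its *group*. There is one coordinate for each $i\in[m]$, and one for each ordered pair $(x,y)$ of labels from different groups. For $x=(i,k)$, the context $S_x$ consists of $e_i$ and all the vectors $e_{(x,y)}$. The distributions in $Q$ offer the whole basis with probability $1/r$ and put the remaining mass arbitrarily on the sets $S_x$. Assumption 1 holds.

Let $\Lambda_i$ be the set of vectors $\lambda$ such that $\lambda_i=\sqrt2$, exactly one of $\lambda_{(x,y)},\lambda_{(y,x)}$ equals 2 for each unordered pair $\{x,y\}$, and all other coordinates vanish. Let $\mathcal M=\{0\}\cup\bigcup_i\Lambda_i$, with $i^\star(0)=[m]$ and $i^\star(\lambda)=[m]\setminus\{i\}$ on $\Lambda_i$. At $\theta=0$, a design with diagonal $(n_a)$ has evidence
$$G_0=\max_in_i+2\sum_{\{x,y\}}\min\big(n_{(x,y)},n_{(y,x)}\big).$$

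We first show that $v_1\ge1$. Given $q$, treat the whole basis as a copy of $S_{(1,1)}$. While two labels $x,y$ from different groups have unassigned mass, take the smaller of the two masses from each, and assign it to $e_{(x,y)}$ and $e_{(y,x)}$ respectively. Each step exhausts a label. What remains belongs to a single group $i$ and is assigned to $e_i$. The evidence equals the total mass, which is one.

Now draw $k_1,\dots,k_m$ independently and uniformly from $[r]$. Use $m$ phases of $\ell=\lfloor(1-2\epsilon)L\rfloor$ rounds, and let $T=m\ell$. In phase $i$, put all the remaining mass on $S_{(i,k_i)}$. Call a round *special* if the whole basis is offered, or if the learner pulls $e_{(x,(j,k_j))}$ for some $x$ and some later phase $j$. The later $k_j$ are independent of the current action, so each round is special with probability at most $2/r$.

Counting only non-special rounds, every minimum in $G_0$ vanishes and every $n_i$ is at most $\ell$. A special round adds at most 2 to $G_0$. By Markov's inequality,
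$$\mathbb P\big(G_0(N_T)>(1-\epsilon)L\big)\le\frac{4T}{r\epsilon L}\le\epsilon.$$
The same bound therefore holds for some fixed choice of $k_1,\dots,k_m$. For this choice and small $\delta$, Lemma 2(ii) gives $\mathbb P(\tau_\delta\le T)\le\epsilon+1/T$. Hence $\mathbb E[\tau_\delta]\ge(1-\epsilon)T-1\ge(1-3\epsilon)mL$ for small $\delta$. ∎

### C.2 Proof of Theorem 4

All indices range over the good arms. By (10) and Lemma 3,
$$v=\max_\alpha\min_{H\in\mathcal H}\max_{i\in H}\alpha_i/c_i.$$
For $u>0$, we have $v\ge u$ if and only if, for some $\alpha$, the set $\{i:\alpha_i\ge uc_i\}$ meets every $H$. This holds if and only if some hitting set has cost at most $1/u$, which proves the first formula.

Next, $\max_{w\in W(q)}G_\theta(w)=\max_i\mathbb P_{H\sim q}(i\in H)/c_i$. By the minimax theorem,
$$v_1=\max_\alpha\min_{H\in\mathcal H}\sum_{i\in H}\alpha_i/c_i.$$
The substitution $y_i=\alpha_i/(uc_i)$ shows that $v_1\ge u$ if and only if the linear program has a feasible point of cost $1/u$. This proves the second formula.

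If $\mathcal H$ is the edge set of a graph and all $c_i=1$, then $T^\star$ is the vertex cover number $k$, which is NP-hard to compute (Karp, 1972). To enforce Assumption 1, mix every $q\in Q$ with the whole basis, giving the latter weight $d^{-2}$. By Lemma 3, the new value of $v$ lies in $[1/k,\,1/k+d^{-2}]$. These intervals are disjoint for $k\le d$, so $v$ still determines $k$. ∎

### C.3 Proof of Theorem 5

By Lemma 2(ii) with $T=\lfloor2L\rfloor$, under any adversary and with probability $1-o(1)$,
$$\tau_\delta>2L\quad\text{or}\quad G_\theta(N_{\tau_\delta})>L-L^{2/3}.\tag{11}$$

**Part (a).** Take the good-arm problem with $R=4$ and $\mathcal H=\{\{1,2\},\{1,3\},\{2,4\}\}$. Let
$$\theta=(\sqrt2,\sqrt2,\sqrt8,-1),\qquad\theta'=(\sqrt2,\sqrt2,-1,\sqrt8).$$
The optimal hitting sets are $\{2,3\}$ and $\{1,4\}$ respectively, both of cost $5/4$.

The adversary offers $\{1,2\}$ for $s=\lfloor L-L^{2/3}\rfloor$ rounds. Afterwards, it offers $\{2,4\}$ under $\theta$, and $\{1,3\}$ under $\theta'$. Under $\theta$, the evidence is $\max(n_1,n_2)$, and $n_1\le s$ at all times. The second alternative in (11) then forces $n_2(\tau_\delta)>L-L^{2/3}\ge s$. Both alternatives therefore imply
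$$\tau_\delta\ge n_1(s)+L-L^{2/3}.$$
Thus $\mathbb E_\theta[\tau_\delta]\ge\mathbb E_\theta[n_1(s)]+L-o(L)$. Symmetrically, $\mathbb E_{\theta'}[\tau_\delta]\ge\mathbb E_{\theta'}[n_2(s)]+L-o(L)$. The first $s$ rounds have the same law under both instances, and $n_1(s)+n_2(s)=s$. Adding the two bounds proves the claim.

**Part (b).** Let $d=3$ and $\mathcal M=B_{20}$. There are four answers. The first is correct if $\theta_1>0$, the second if $\theta_3>0$, the third if $\min(\theta_2,\theta_3)>-9\sqrt2$, and the fourth if none of the others is. At $\theta=(\sqrt2,\sqrt2,\sqrt2)$,
$$G_\theta=\max\{n_1,\ n_3,\ 100\min(n_2,n_3)\}.$$
The contexts are $S=\{e_1,e_2\}$ and $S'=\{e_3\}$. The set $Q$ consists of the distributions that give each of them probability at least $10^{-3}$, so Assumption 1 holds.

*The value.* In the $k$-round game, let the maximizer assign the first $k/102$ units of the mass of $S$ to arm 2, and the rest to arm 1. There are three cases at the end.

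- If $n_3<k/102$, then $n_1>100k/102$.
- If $k/102\le n_3<100k/102$, then $\min(n_2,n_3)=k/102$.
- Otherwise, $n_3\ge100k/102$.

The payoff is always at least $100k/102$, so $T^\star\le1.02$.

*The lower bound.* Suppose that the sampling rule does not depend on $\delta$ and that $\mathcal T_\delta(\theta)\le1.03L$ for all large $L$. Let $q$ and $q'$ be the elements of $Q$ that give the largest probability to $S$ and to $S'$ respectively. Our adversaries use only these two laws. Call a round *rare* if the less likely context is drawn. With probability $1-o(1)$, (11) holds and at most $0.0025L$ of the first $2L$ rounds are rare. The pathwise bounds below hold on this event.

First, let the adversary always use $q$, and let $L$ be a large integer. Then $n_3\le0.0025L$ up to time $2L$. By (11), either $\tau_\delta>2L$ or $n_1(\tau_\delta)>L-L^{2/3}$. In the second case, $\tau_\delta>L-L^{2/3}$, and so $n_2(\tau_\delta)\ge n_2(L)-L^{2/3}$. In both cases,
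$$\tau_\delta\ge L+n_2(L)-2L^{2/3}.$$
Under this adversary, the law of $n_2(t)$ does not depend on $\delta$. Taking expectations with $L=t$, we conclude that
$$\mathbb E[n_2(t)]\le(0.03+o(1))\,t\quad\text{as }t\to\infty.\tag{12}$$

Next, let the adversary use $q$ for $s=\lfloor L/8\rfloor$ rounds. If the event $\mathcal B=\{n_2(s)\le0.007L\}$ occurs, it switches to $q'$ forever. Otherwise, it keeps $q$. By (12) and Markov's inequality, $\mathbb P(\mathcal B)\ge0.46$ for large $L$.

On $\mathcal B$, we have $n_1\le0.13L$ and $100n_2\le0.95L$ up to time $2L$. By (11), either $\tau_\delta>2L$ or $n_3(\tau_\delta)>L-L^{2/3}$. Since $n_3(s)\le0.0025L$, both cases give, for large $L$,
$$\tau_\delta\ge s+0.9975L-L^{2/3}\ge1.12L.$$
Outside $\mathcal B$, we have $\tau_\delta\ge L-L^{2/3}$ as before. Hence
$$\mathbb E[\tau_\delta]\ge(1+0.12\cdot0.46-o(1))L>1.05L$$
for large $L$, which is a contradiction. ∎

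## D Auxiliary Tools

### D.1 Proof of Lemma 1

(i) $G_\theta$ is a maximum of infima of the linear maps $w\mapsto\langle\frac12(\theta-\lambda)(\theta-\lambda)^\top,w\rangle$. Their coefficient matrices are positive semidefinite with Frobenius norm at most $2R^2$.

(ii) For $a\in B_1$ and $\lambda\in B_R$,
$$\tfrac12\big|\langle a,\theta-\lambda\rangle^2-\langle a,\theta'-\lambda\rangle^2\big|=\tfrac12|\langle a,\theta-\theta'\rangle|\,|\langle a,\theta+\theta'-2\lambda\rangle|\le2R|\langle a,\theta-\theta'\rangle|.$$
Summing over $k$ gives a bound that is uniform in $\lambda$, which proves the first claim. The second follows from a spectral decomposition of $w$.

(iii) If $i\notin i^\star(\theta)$, then $\theta\in\neg i$ and $G_{\theta,i}=0$. Each $G_\theta(w_j)$ is therefore attained by a correct answer $i_j$. For one of the $m$ correct answers, say $i$, the indices with $i_j=i$ carry at least a fraction $1/m$ of $\sum_jG_\theta(w_j)$. The function $G_{\theta,i}$ is nonnegative, and it is superadditive as an infimum of linear maps. Hence
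$$G_\theta\Big(\sum_jw_j\Big)\ge\sum_jG_{\theta,i}(w_j)\ge\frac1m\sum_jG_\theta(w_j).\qquad∎$$

### D.2 Proof of Lemma 2

(i) Suppose that the rule stops at time $t$ with an incorrect answer $i$. Then $\theta\in\neg i$, and so
$$\tfrac12\|\tilde\theta_t-\theta\|_{V_t}^2\ge G_{\tilde\theta_t,i}(N_t)>\beta_t.$$
This contradicts (1) with $\gamma=\delta$, so it has probability at most $\delta$.

On $\mathcal E_T$, Lemma 1(ii), the Cauchy–Schwarz inequality and (3) give, for $t\le T$,
$$|G_{\tilde\theta_t}(N_t)-G_\theta(N_t)|\le2R\sqrt t\,\|\tilde\theta_t-\theta\|_{N_t}\le C\sqrt{T\log T}.$$
If $G_\theta(N_t)\ge L$, then $L\le DT$, and hence $\beta_t\le L+C\sqrt{T\log T}$. The second claim follows for $C_0$ large enough.

(ii) For each $i$, let $\Gamma_i\subseteq\neg i$ be a $1/T$-net of $\neg i$ with at most $(1+2RT)^d$ points. By the computation in Lemma 1(ii), for $t\le T$,
$$\min_{\lambda\in\Gamma_i}\tfrac12\|\theta-\lambda\|^2_{N_t}\le G_\theta(N_t)+2R.$$
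Run the same algorithm and the same adversary under $\theta$ and under $\lambda$. The log-likelihood ratio of the first $t$ rounds is
$$\ell_t(\lambda)=\tfrac12\|\theta-\lambda\|^2_{N_t}+\langle\theta-\lambda,\xi_t\rangle.$$
On $\mathcal E_T$, the last term is at most $\|\theta-\lambda\|_{V_t}\|\xi_t\|_{V_t^{-1}}\le C\sqrt{T\log T}$.

Suppose that $\mathcal E_T$ and the event in the statement both hold, and that $\hat\imath=i$. Then some $\lambda\in\Gamma_i$ satisfies $\ell_{\tau_\delta}(\lambda)\le L-y$, where $y=(C_0-C)\sqrt{T\log T}$. For each fixed pair $(i,\lambda)$, a change of measure and $\delta$-correctness at $\lambda\in\neg i$ give
$$\mathbb P_\theta\big(\tau_\delta\le T,\ \hat\imath=i,\ \ell_{\tau_\delta}(\lambda)\le L-y\big)\le e^{L-y}\,\mathbb P_\lambda(\tau_\delta\le T,\ \hat\imath=i)\le e^{-y}.$$
The probability in the statement is thus at most $T^{-3}+|\mathcal I|(1+2RT)^de^{-y}$. For $C_0$ large enough, this is at most $1/T$ for all $T\ge2$. ∎
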